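# Scheduling with Hysteresis under Reconfiguration Delay: A One-Slot Drift Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—An optical switch carries no traffic while its circuits are being changed, so a scheduler must limit how often it changes them. Wang and Javidi showed that hysteresis solves this problem: any policy within a constant of the maximum weight becomes throughput optimal if its proposals are accepted only when they raise the weight by more than a sublinear threshold. This paper gives a shorter proof, under the same assumptions of bounded i.i.d. arrivals and an increasing, unbounded threshold function. Subtracting one square from the quadratic Lyapunov function gives a drift inequality that holds in every slot, including slots lost to reconfiguration. No frames and no estimate of the time between reconfigurations are needed. For concave thresholds and non-blocking topologies, the argument recovers their queue length bound. It also covers, without change, policies that are close to the maximum weight only in expectation.

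**Keywords**—Reconfiguration delay, hysteresis, MaxWeight scheduling, Lyapunov drift

## I. Introduction

In an all-optical data center network, packets wait at the edge while a central scheduler decides which circuits to set up. Each change of circuits stops transmission for a fixed time, called the reconfiguration delay. The MaxWeight policy [2] is throughput optimal when this delay is zero, but it can reconfigure too often to remain so when the delay is positive [4].

One remedy is to fix the duration of a schedule when the schedule is chosen, as in the variable frame policy of [3]. Another is to keep the schedule until a stopping rule is met [1], [4]. The adaptive policies of Wang and Javidi [1] are of the second kind. A base policy proposes a schedule in each slot, and the proposal is accepted when its gain in weight exceeds a sublinear function $g$ of its weight. The main theorem of [1] states that the resulting policy is throughput optimal whenever the proposals are within a constant of the maximum weight. It also bounds the mean queue length when $g$ is concave.

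The proof in [1] has two stages. It first shows that reconfigurations are far apart when the queues are long. It then estimates the drift of the quadratic Lyapunov function over a window of many slots, treating long and short queues separately. Randomized base policies require a second proof, with a probabilistic version of the first stage. Later analyses of related policies also start by bounding the time between reconfigurations [5]–[7].

In this paper we replace both stages by one sample-path inequality for a single slot. The idea is that every reconfiguration raises the weight of the schedule in use, while service lowers that weight only slowly. The gain can therefore pay for the lost slots inside the Lyapunov function. We work under the assumptions of [1], including two that it uses without listing them: $g$ is unbounded, and, for the constant in the queue length bound, the total queue length is at most $N$ times the maximum weight, where $N$ is the number of racks. We show by examples that neither can be dropped.

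The closest earlier idea is due to Wang, Maguluri and Javidi [8, Sec. IV-C]. With stability already known, they balance the drift of the schedule weight in steady state to find the mean schedule duration. Tassiulas [9] used a Lyapunov function with a squared, schedule-dependent term to analyze randomized scheduling without reconfiguration delay. Paying for occasional costs from a stored quantity is the potential method of amortized analysis [10], and the quadratic drift and its summation are standard [2], [11]. To our knowledge, the Lyapunov function used here and its one-slot inequality are new.

Section II sets up the model. Section III states the theorem and describes the Lyapunov function. Section IV compares the proof with the original one and gives the two examples, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. The Network Model

There are $N$ top of rack switches and a queue $Q_{ij}$ for each pair $i\ne j$. The matrices $\mathbf L(t)$, $\mathbf A(t)$ and $\mathbf D(t)$ record the queue lengths at the start of slot $t$, the arrivals and the departures. Starting from a fixed $\mathbf L(0)$,

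$$\mathbf L(t+1)=\mathbf L(t)-\mathbf D(t)+\mathbf A(t). \tag{1}$$

The arrivals are nonnegative integers, independent across queues and i.i.d. over time, with mean $\boldsymbol\lambda$. We write $\langle\mathbf X,\mathbf Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, $\|\mathbf L\|=\sum_{i,j}L_{ij}$ and $x^+=\max\{x,0\}$.

### B. Schedules and Scheduling Policies

The set $\mathcal S$ of feasible schedules consists of $0$–$1$ matrices with at most $N$ ones each. The schedule in slot $t$ is $\mathbf S(t)\in\mathcal S$, and $\mathbf S(-1)$ is fixed. Define the current weight, the weight of the previous schedule and the maximum weight by

$$W(t)=\langle\mathbf L(t),\mathbf S(t)\rangle,\qquad \tilde W(t)=\langle\mathbf L(t),\mathbf S(t-1)\rangle,\qquad W^*(t)=\max_{\mathbf S\in\mathcal S}\langle\mathbf L(t),\mathbf S\rangle .$$

The reconfiguration delay $\Delta_r$ is a positive integer. A *reconfiguration* occurs at time $t$ if $\mathbf S(t)\neq\mathbf S(t-1)$, and it blocks the $d$ slots starting with slot $t$. Definition 2 of [1] gives $d=\Delta_r+1$, whereas the proofs there count $d=\Delta_r$. To cover both, we allow any integer $d$ with $1\le d\le2\Delta_r$.

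Let $r(t)$ count the blocked slots that remain, with $r(-1)=0$. Thus $r(t)=d$ at a reconfiguration, and $r(t)=(r(t-1)-1)^+$ otherwise. Departures are $D_{ij}(t)=S_{ij}(t)$ if $r(t)=0$ and $L_{ij}(t)>0$, and $D_{ij}(t)=0$ otherwise. Hence

$$\langle\mathbf L(t),\mathbf D(t)\rangle=W(t)\,\mathbf 1_{\{r(t)=0\}}. \tag{2}$$

A queue that belongs to no feasible schedule can receive no admissible traffic, so we delete it. There is then a constant $\kappa\ge1$ such that, whatever the queue lengths,

$$\|\mathbf L(t)\|\le\kappa\,W^*(t). \tag{3}$$

Indeed, $\kappa$ can be the size of any family of feasible schedules that covers all the queues, so $\kappa=N^2$ always works. The topology is *non-blocking* if every permutation matrix is feasible. In that case the cyclic shifts cover all the queues and we may take $\kappa=N$, which is the value used in [1].

A scheduling policy $\pi$ proposes a schedule $\mathbf\Pi(t)\in\mathcal S$ in each slot, with weight $W^\pi(t)=\langle\mathbf L(t),\mathbf\Pi(t)\rangle$. It may use the past and its own randomness, and $\mathbf A(t)$ is independent of everything up to and including $\mathbf\Pi(t)$. The policy is *Markov* if the law of $\mathbf\Pi(t)$ given the past is a fixed function of $(\mathbf S(t-1),\mathbf L(t))$.

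### C. Network Stability

The network is *strongly stable* if

$$\bar L:=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\|\mathbf L(t)\|<\infty .$$

The *load* $\rho$ is the least value of $\sum_{\mathbf S}\alpha_{\mathbf S}$ over all $\alpha_{\mathbf S}\ge0$ with $\boldsymbol\lambda\le\sum_{\mathbf S\in\mathcal S}\alpha_{\mathbf S}\mathbf S$ entrywise. The traffic is *admissible* if $\rho<1$. This is the description of the capacity region that [1] takes from [3]. A policy is *throughput optimal* if it makes the network strongly stable under all admissible traffic. The definition of $\rho$ gives

$$\langle\mathbf L(t),\boldsymbol\lambda\rangle\le\rho\,W^*(t). \tag{4}$$

## III. Main Results

### A. Adaptive Policies

A *hysteresis function* is a continuous, strictly increasing, unbounded function $g:[0,\infty)\to[0,\infty)$ with $g(x)/x\to0$ as $x\to\infty$. We put $g^{-1}(h)=\min\{x\ge0:g(x)\ge h\}$. Unboundedness is implicit in [1], which evaluates $g^{-1}$ at arbitrarily large arguments.

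The *$g$-adaptive variant* of $\pi$ sets

$$\mathbf S(t)=\begin{cases}\mathbf\Pi(t)&\text{if }W^\pi(t)-\tilde W(t)>g(W^\pi(t)),\\ \mathbf S(t-1)&\text{otherwise.}\end{cases} \tag{5}$$

Two consequences of (5) will be used. The schedule in use is never far behind the proposal, and a reconfiguration always gains weight:

$$W(t)\ge W^\pi(t)-g(W^*(t))\quad\text{for all }t, \tag{6}$$

$$W(t)>\tilde W(t)+g(W(t))\quad\text{if a reconfiguration occurs at }t. \tag{7}$$

For (6), note that $W(t)\ge W^\pi(t)-g(W^\pi(t))$ in both cases of (5), and that $W^\pi(t)\le W^*(t)$.

### B. Drift Analysis

**Assumption 1.** There is a constant $A_{\max}\ge1$ with $A_{ij}(t)\le A_{\max}$ for all $i,j,t$.

**Condition 1.** There is a constant $G$ with $W^\pi(t)\ge W^*(t)-G$ for all $t$.

**Condition 2.** There is a constant $G$ with $\mathbb E[W^\pi(t)\mid\mathbf L(t)]\ge W^*(t)-G$ for all $t$.

**Theorem 1.** *Let the traffic be admissible and satisfy Assumption 1. Let $g$ be a hysteresis function, and let $\pi$ satisfy Condition 1 or Condition 2. For every reconfiguration delay $\Delta_r$, the following hold under the $g$-adaptive variant of $\pi$.*

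*(a) The network is strongly stable. Hence the $g$-adaptive variant is throughput optimal.*

*(b) If $g$ is concave, then*

$$\bar L\le\inf_{T>\Delta_r/(1-\rho)}\tilde L_T, \tag{8}$$

*where $\tilde L_T$ is the unique positive fixed point of*

$$\Phi_T(x)=\frac{\kappa}{1-\rho-\Delta_r/T}\Big\{g(x+NA_{\max}T)+G+N(T+A_{\max}\Delta_r)+M(1+NA_{\max})+\frac{N^2A_{\max}^2}{2}\Big\} \tag{9}$$

*and $M=g^{-1}\big(G+N(A_{\max}+1)T\big)+NT$.*

*(c) If $\pi$ is Markov and satisfies Condition 1, then $\lim_{t\to\infty}\mathbb E\|\mathbf L(t)\|$ exists and equals $\bar L$.*

Under Condition 1, and with $\kappa=N$ in (9), the three parts together give Theorem 1 of [1], where adaptive variants are defined for Markov policies. Under Condition 2, part (a) is Theorem 2 of [1], which comes with no queue length bound there.

The proof, given in Appendix A, uses the Lyapunov function

$$V(t)=\frac12\langle\mathbf L(t),\mathbf L(t)\rangle-\frac{Z(t)^2}{2c},\qquad Z(t)=\big(W(t)-m-c\,r(t)\big)^+ , \tag{10}$$

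for suitable constants $c$ and $m$. Apart from the offset $m$, the quantity $Z$ is the current weight less a deposit of $c$ for each blocked slot still to come. While $Z$ is positive, it behaves as follows.

- A reconfiguration does not lower $Z$, because the gain (7) covers the deposit $cd$.
- A blocked slot returns $c$ to $Z$. This lowers $V$ by at least $Z$, which is about what service would have done.
- A working slot lowers $Z$ by at most $N$. This cancels at most a fraction $N/c$ of the effect of service.

The drift of $V$ therefore looks like that of a switch with no reconfiguration delay running at speed $1-N/c$.

**Corollary 1.** *Under Assumption 1 and admissible traffic, all parts of Theorem 1 hold with $G=0$ for the Adaptive MaxWeight policy, in which $\pi$ is MaxWeight with a fixed tie-breaking rule and $g(x)=(1-\gamma)x^{1-\delta}$ with $\gamma,\delta\in(0,1)$.*

*Proof.* This $\pi$ is Markov with $W^\pi=W^*$, and this $g$ is a concave hysteresis function. ∎

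### C. Generalization

The three observations above use neither the bound on the arrivals nor the sublinearity of $g$. This gives a stability region for other thresholds, proved in Appendix D.

**Proposition 1.** *Replace Assumption 1 by finiteness of the second moments of the arrivals. Let $g:[0,\infty)\to[0,\infty)$ be any nondecreasing function with $h=\sup g\in(Nd,\infty]$ and $\beta=\limsup_{x\to\infty}g(x)/x<1$. If $\pi$ satisfies Condition 1 or Condition 2, then the rule (5) makes the network strongly stable whenever*

$$\rho<(1-\beta)\Big(1-\frac{Nd}{h}\Big).$$

## IV. Discussion

### A. One-Slot versus Multi-Slot Drift

The plain quadratic function has positive drift in a blocked slot. An analysis based on it must average over a window and count the reconfigurations in that window. In [1] the count comes from the fact that a new schedule is nearly optimal and bounded arrivals need time to spoil it. This is why a randomized policy, whose new schedule may be poor, needs its own lemma there.

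Our argument compares a new schedule only with the one it replaces, and (7) supplies that comparison for every base policy. The quality of $\pi$ enters once, through the mean of $W^*(t)-W^\pi(t)$, so Conditions 1 and 2 are handled by the same line. Parts (a) and (b) need no window, no separate estimate for short queues and no Markov chain theory.

Part (c) only converts the time average into the limit that appears in the statement of [1]. There the limit is taken from a Foster–Lyapunov theorem for irreducible chains, without a check of irreducibility or aperiodicity. Appendix C proves that it exists, and the rest of the paper does not depend on that appendix.

### B. Necessity of the Implicit Assumptions

In both examples $\pi$ is MaxWeight and the queues start empty.

**Example 1** (part (a) can fail for bounded $g$). Take a non-blocking network with $N=3$ and $g(x)=x/(1+x)$. Give $Q_{12}$ and $Q_{13}$ Bernoulli arrivals of rate $0.45$ each, and give the other queues none, so that $\rho=0.9$. Start with a schedule containing $Q_{12}$. Since $g<1$, the policy reconfigures exactly when the unscheduled one of these two queues is strictly longer.

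Let $Y(t)\ge0$ be the length of the scheduled queue minus that of the other. Arrivals do not change $Y$ on average, and a departure lowers it by one. A reconfiguration turns a value $-1$ or $-2$ into its negative, so it adds at most $4$. Let $R_n$ and $D_n$ be the expected numbers of reconfigurations at times $1,\dots,n$ and of departures in slots $0,\dots,n-1$. Then $0\le\mathbb EY(n)\le4R_n-D_n$.

A slot contains at most one departure, and none if it starts with a reconfiguration, so $R_n+D_n\le n+1$. It follows that $D_n\le0.8(n+1)$. The expected number of arrivals is $0.9n$, so the network is unstable.

**Example 2** (for blocking topologies, $\kappa$ cannot be replaced by $N$ in (9)). Let $N=6$, and let each feasible schedule consist of one circuit. Give each of the $30$ queues Bernoulli arrivals of rate $1/120$, so that $\rho=1/4$. Take $g(x)=\min\{x,H+\sqrt x\}$ for a large integer $H$. This is a concave hysteresis function, and under it a queue can be newly scheduled only when its length exceeds $H$.

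Let $\phi(t)$ be the sum of $(\ell(H-\ell))^+$ over the lengths $\ell$ of the $29$ unscheduled queues. A reconfiguration does not lower $\phi$. An arrival to an unscheduled queue of length $\ell$ changes $\phi$ by at least $H-1-2\ell$. Hence

$$\mathbb E[\phi(t+1)-\phi(t)]\ge\tfrac1{120}\big(29(H-1)-2\,\mathbb E\|\mathbf L(t)\|\big).$$

Since $\phi$ is bounded, $\bar L\ge14.5(H-1)$. With $N$ in place of $\kappa$ and $T=4\Delta_r$, however, the prefactor in (9) is $12$ and $M$ is independent of $H$ for large $H$. The fixed point is then at most $12H+O(\sqrt H)$, which is less than $\bar L$ for large $H$.

## V. Conclusion

We have reproved the stability theorem and the queue length bound of Wang and Javidi by a drift computation over one slot. The cost of reconfiguration is absorbed by the term $-Z^2/(2c)$ in the Lyapunov function, and the same computation handles deterministic and randomized base policies. It would be interesting to find such a term for the multi-hop policies of [6], [7], where nodes reconfigure separately.

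## Appendix

### A. Proof of Theorem 1, Parts (a) and (b)

Fix a real number $T>\Delta_r/(1-\rho)$ and set

$$\theta=\frac{\Delta_r}{T},\qquad\epsilon=1-\rho-\theta>0,\qquad c=\frac N\theta,\qquad m=g^{-1}(2NT).$$

Then $c\ge N$, and $d\le2\Delta_r$ gives $cd\le2NT\le g(m)$. Define $Z$ and $V$ by (10). A schedule has at most $N$ ones, so the Cauchy–Schwarz inequality gives $Z(t)^2\le W(t)^2\le N\langle\mathbf L(t),\mathbf L(t)\rangle$. Therefore $V(t)\ge0$.

The following lemma, proved in Appendix B, is the only step that deals with the reconfiguration delay.

**Lemma 1.** *Let $c>0$ and $m\ge0$ satisfy $g(m)\ge cd$. On every sample path and for every $t\ge0$,*

$$\langle\mathbf L(t),\mathbf D(t)\rangle+\frac{Z(t+1)^2-Z(t)^2}{2c}\ \ge\ \Big(1-\frac Nc\Big)Z(t). \tag{11}$$

Expanding the square in (1) and applying Lemma 1 gives

$$V(t+1)-V(t)\le\langle\mathbf L(t),\mathbf A(t)\rangle+\tfrac12\sum_{i,j}\big(A_{ij}(t)-D_{ij}(t)\big)^2-\Big(1-\frac Nc\Big)Z(t). \tag{12}$$

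By (6) and $r(t)\le d$,

$$Z(t)\ge W^*(t)-\big[W^*(t)-W^\pi(t)\big]-g(W^*(t))-m-cd. \tag{13}$$

Substitute (13) into (12) and take expectations. The first term of (12) has mean at most $\rho\,\mathbb EW^*(t)$ by (4), and the second is at most $N^2A_{\max}^2/2$. Under either condition, the bracket in (13) has mean at most $G$. Since $1-N/c=1-\theta\in(0,1)$ and all terms subtracted in (13) are nonnegative,

$$\mathbb E[V(t+1)-V(t)]\le-\epsilon\,\mathbb EW^*(t)+\mathbb E\,g(W^*(t))+C,\qquad C=G+m+2NT+\frac{N^2A_{\max}^2}2. \tag{14}$$

Put $\bar W_n=\frac1n\sum_{t<n}\mathbb EW^*(t)$ and $\bar W=\limsup_n\bar W_n$. Summing (14) over $t<n$ and using $V(n)\ge0$, we obtain

$$\epsilon\,\bar W_n\le\frac1n\sum_{t<n}\mathbb E\,g(W^*(t))+C+\frac{\mathbb EV(0)}n. \tag{15}$$

*Part (a).* By sublinearity there is a constant $K$ with $g(x)\le\epsilon x/2+K$ for all $x\ge0$. Then (15) gives $\bar W\le2(K+C)/\epsilon$, and (3) gives $\bar L\le\kappa\bar W<\infty$.

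*Part (b).* By Jensen's inequality, the average in (15) is at most $g(\bar W_n)$. Letting $n\to\infty$ gives

$$\epsilon\,\bar W\le g(\bar W)+C .$$

Since $2NT\le G+N(A_{\max}+1)T$, we have $m\le M-NT$, so $C\le G+NT+M+N^2A_{\max}^2/2$. Comparing with (9), we find $\kappa\bar W\le\Phi_T(\kappa\bar W)$.

The function $\Phi_T$ is continuous, concave, sublinear and positive at $0$, so $\Phi_T(x)/x$ decreases strictly from $\infty$ to $0$. Thus $\Phi_T$ has a unique positive fixed point $\tilde L_T$, and $x\le\Phi_T(x)$ implies $x\le\tilde L_T$. Hence $\bar L\le\kappa\bar W\le\tilde L_T$ for every $T>\Delta_r/(1-\rho)$, which is (8). ∎

### B. Proof of Lemma 1

If $Z(t)=0$, the left side of (11) is nonnegative and the right side is zero. Assume $Z(t)>0$, so that $Z(t)=W(t)-m-c\,r(t)$. Let

$$\tilde Z=\big(\tilde W(t+1)-m-c\,(r(t)-1)^+\big)^+$$

be the value that $Z(t+1)$ takes if the schedule is kept.

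We claim that $Z(t+1)\ge\tilde Z$. This needs proof only when $\tilde Z>0$ and a reconfiguration occurs at $t+1$. In that case $W(t+1)>\tilde W(t+1)>m$, so (7) gives $W(t+1)-\tilde W(t+1)>g(m)\ge cd$. Therefore

$$Z(t+1)\ge W(t+1)-m-cd\ge\tilde W(t+1)-m\ge\tilde Z .$$

By the claim and the inequality $a^2-b^2\ge2b(a-b)$, the left side of (11) is at least

$$\langle\mathbf L(t),\mathbf D(t)\rangle+\frac{Z(t)}c\big(\tilde Z-Z(t)\big). \tag{16}$$

If $r(t)>0$, no packet departs. Then $\tilde W(t+1)\ge W(t)$ and $\tilde Z\ge Z(t)+c$, so (16) is at least $Z(t)$.

If $r(t)=0$, at most $N$ packets depart. Then $\tilde W(t+1)\ge W(t)-N$ and $\tilde Z\ge Z(t)-N$. By (2), $\langle\mathbf L(t),\mathbf D(t)\rangle=W(t)\ge Z(t)$, so (16) is at least $(1-N/c)Z(t)$. ∎

### C. Proof of Theorem 1, Part (c)

We use one classical result.

**Fact 1** ([12, Ch. XV]). *If every recurrent class of a countable Markov chain is aperiodic, then the transition probability $P^t(x,y)$ converges as $t\to\infty$ for all states $x,y$.*

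Since $\pi$ is Markov, $X_t=(\mathbf L(t),\mathbf S(t),r(t))$ is a Markov chain. We take its state space to be the set of states visited with positive probability.

*Aperiodicity.* Since $\lambda_{ij}\le\rho<1$ and the arrivals to different queues are independent, a slot has no arrivals with positive probability. In a recurrent class, choose a state that minimizes $\|\mathbf L\|$, then maximizes $W$, then minimizes $r$. Take one step from it with no arrivals. The next state lies in the same class.

By the first choice, no packet departs. By the second choice and (7), there is no reconfiguration. By the third, $r=0$. The state therefore returns to itself in one step, and Fact 1 applies.

*Convergence of the mean.* We use a last-exit decomposition, as in [13]. Under Condition 1, the derivation of (14) remains valid conditionally on $X_t$. With $K$ as in part (a), it gives

$$\mathbb E[V(t+1)-V(t)\mid X_t]\le-\tfrac\epsilon2W^*(t)+K+C .$$

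By (3), the set $F$ of states with $W^*\le4(K+C)/\epsilon$ is finite, and outside $F$ this drift is at most $-\frac{\epsilon}{4\kappa}\|\mathbf L(t)\|$.

Let $\tau=\min\{t\ge1:X_t\in F\}$. For the chain started at $y$, put $a_y(s)=\mathbb E_y[\|\mathbf L(s)\|\mathbf 1_{\{\tau>s\}}]$. For $s\ge1$, the drift bound and $V\ge0$ give

$$\frac{\epsilon}{4\kappa}\,a_y(s)\le\mathbb E_y\big[V(s)\mathbf 1_{\{\tau>s\}}\big]-\mathbb E_y\big[V(s+1)\mathbf 1_{\{\tau>s+1\}}\big],$$

so $\sum_sa_y(s)<\infty$. Splitting according to the last visit to $F$ at times $1,\dots,t$ gives

$$\mathbb E_x\|\mathbf L(t)\|=a_x(t)+\sum_{y\in F}\sum_{s=0}^{t-1}P^{t-s}(x,y)\,a_y(s).$$

The first term tends to zero. The second converges by Fact 1 and dominated convergence. Since $X_0$ takes finitely many values, $\mathbb E\|\mathbf L(t)\|$ converges, and its limit equals the limit $\bar L$ of its averages. ∎

### D. Proof of Proposition 1

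Choose $\beta'\in(\beta,1)$ and $c\in(N,h/d)$ such that $\eta=(1-\beta')(1-N/c)-\rho>0$. Then choose $m$ with $g(m)\ge cd$, and $K$ with $g(x)\le\beta'x+K$ for all $x\ge0$.

The proofs of $V\ge0$, Lemma 1, (12) and (13) use only that $g$ is nonnegative and nondecreasing, so they apply here. The second moments make each $\mathbb EV(t)$ finite, and they bound the mean of the second term in (12) uniformly in $t$. Hence $\mathbb E[V(t+1)-V(t)]\le-\eta\,\mathbb EW^*(t)+C'$ for a constant $C'$. Summing over $t$ and using (3) gives $\bar L\le\kappa C'/\eta$. ∎

## References

[1] C.-H. Wang and T. Javidi, "Adaptive policies for scheduling with reconfiguration delay: An end-to-end solution for all-optical data centers," arXiv:1511.03417, 2015.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, 1992.

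[3] G. Çelik, S. Borst, P. Whiting and E. Modiano, "Variable frame based Max-Weight algorithms for networks with switchover delay," in *Proc. IEEE ISIT*, 2011.

[4] G. Çelik, S. Borst, P. Whiting and E. Modiano, "Dynamic scheduling with reconfiguration delays," *Queueing Systems*, 2016.

[5] P.-C. Hsieh, I-H. Hou and X. Liu, "Delay-optimal scheduling for queueing systems with switching overhead," arXiv:1701.03831, 2017.

[6] P.-C. Hsieh, X. Liu, J. Jiao, I-H. Hou, Y. Zhang and P. R. Kumar, "Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay," arXiv:1701.03991, 2017.

[7] C.-H. Wang, J. Llorca, A. M. Tulino and T. Javidi, "Dynamic cloud network control under reconfiguration delay and cost," arXiv:1802.06581, 2018.

[8] C.-H. Wang, S. T. Maguluri and T. Javidi, "Heavy traffic queue length behavior in switches with reconfiguration delay," arXiv:1701.05598, 2017.

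[9] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," in *Proc. IEEE INFOCOM*, 1998.

[10] R. E. Tarjan, "Amortized computational complexity," *SIAM J. Algebraic and Discrete Methods*, vol. 6, no. 2, 1985.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.
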